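# BOLZA OPTIMAL CONTROL PROBLEMS WITH UNCONTROLLABLE AND PERTURBED LINEAR EQUATIONS ON LARGE INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski described the approximate solutions of free-endpoint Bolza problems with nonconvex integrands on large intervals, assuming that the underlying linear equation is controllable. We remove this assumption and allow small Lipschitz perturbations of the equation, in addition to perturbations of the costs. The integrand satisfies growth conditions, is convex in the control and has a one-sided form of the asymptotic turnpike property. We prove that on each half of the interval an approximate solution is uniformly close to a solution of an infinite horizon problem. Three restrictions are imposed, all of them void for controllable equations. Perturbations of the equation must not act on uncontrollable modes with imaginary eigenvalues. If there are other uncontrollable modes, the integrands must satisfy a common Dini condition near the turnpike. The endpoint cost must be continuous in the directions orthogonal to the controllable subspace. None of the three restrictions can be dropped.

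*2020 Mathematics Subject Classification.* 49J15, 49K40, 93B05.

*Key words and phrases.* Bolza problem, Dini condition, shadowing, turnpike property, uncontrollable eigenvalue.

## 1. Introduction

The turnpike property says that approximate solutions of an optimal control problem spend all but a bounded amount of time near one state, however long the time interval is [11, 12]. Zaslavski [13] proved it for Bolza problems governed by

$$x'(t)=Ax(t)+Bu(t),\qquad x(t)\in R^n,\ u(t)\in R^m, \tag{1.1}$$

with integrands which need not be convex in $x$. His main result [13, Theorem 5.3] states that near the two endpoints approximate solutions follow overtaking optimal trajectories of (1.1) and of its time reversal. This behavior persists under small perturbations of the integrand and of the endpoint cost. In [13] the pair $(A,B)$ is controllable and the equation is not perturbed.

We prove this theorem for arbitrary matrices $A,B$, with time-dependent nonlinear perturbations of (1.1), and with an approximation valid on the whole interval. We also show that controllability is the conjunction of two spectral conditions, each of which is equivalent to one kind of stability (Corollary 3.5).

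The closest results without controllability concern convex problems with a prescribed initial state. Gugat and Lazar [4] treat linear-quadratic problems, and Sun and Yuan [10] use the Kalman decomposition for strongly convex $C^2$ integrands. If every initial state may be prescribed, then stabilizability is necessary already in the linear-quadratic case [5], so it matters that our endpoints are free. Under stabilizability, sensitivity to perturbations of linear-quadratic problems is studied in [3], and a local turnpike theorem for smooth nonconvex discrete-time problems is proved in [7]. For strictly dissipative nonlinear problems satisfying the Kalman condition, the two infinite horizon problems appear in the expansion of the value obtained in [1].

From [13] we take the idea of splicing infinite horizon trajectories into an approximate solution. We replace exact steering by shadowing with a summable error in the cost, a device familiar in hyperbolic dynamics and ergodic optimization [2, 9]. The choice of the initial time in Lemma 4.3 is that of Pliss's lemma [8].

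We write $X(A,B,T_1,T_2)$ for the set of pairs $(x,u)$, with $x$ locally absolutely continuous and $u$ measurable, which satisfy (1.1) almost everywhere between $T_1$ and $T_2\le\infty$. If $g$ is a Borel function bounded from below, the *$g$-cost* of $(x,u)$ on $\Delta=[T_1,T_2]$ is

$$I^g(\Delta,x,u)=I^g(T_1,T_2,x,u)=\int_{T_1}^{T_2}g(t,x(t),u(t))\,dt .$$

The length of $\Delta$ is denoted by $|\Delta|$.

Let $\mathcal C$ be the range of $(B,AB,\dots,A^{n-1}B)$, let $E^s,E^u$ be the stable and unstable subspaces of $A$, and put

$$V=\mathcal C+E^s+E^u .$$

Both $\mathcal C$ and $V$ are $A$-invariant. The eigenvalues of the map induced by $A$ on $R^n/\mathcal C$ are called *uncontrollable*. Those on $R^n/V$ are imaginary (zero included), and those on $V/\mathcal C$ are not. Thus $V=\mathcal C$ if and only if all uncontrollable eigenvalues are imaginary, and $V=R^n$ if and only if none is.

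Fix $a_0>0$ and a nondecreasing unbounded function $\psi:[0,\infty)\to[0,\infty)$. Throughout the paper $f:R^n\times R^m\to R^1$ satisfies the following three assumptions.

**(B1)** The function $f$ is continuous, convex in $u$, and

$$f(x,u)\ge\max\{\psi(|x|),\ |Ax+Bu|-a_0|x|\}-a_0 . \tag{1.2}$$

For each $N>0$ we have $f(x,u)/|u|\to\infty$ as $|u|\to\infty$, uniformly in $|x|\le N$, and there is $\Gamma_N>0$ such that

$$|f(x+w,u+v)|\le\Gamma_N(1+|f(x,u)|)\quad\text{if } |x|\le N,\ |w|+|v|\le1/\Gamma_N .$$

**(B2)** There is $(x_f,u_f)$ such that $Ax_f+Bu_f=0$ and

$$f(x_f,u_f)=\mu(f):=\inf\Big\{\liminf_{T\to\infty}T^{-1}I^f(0,T,x,u):(x,u)\in X(A,B,0,\infty)\Big\}.$$

Moreover, $x(t)\to x_f$ as $t\to\infty$ whenever $(x,u)\in X(A,B,0,\infty)$ and $I^f(0,T,x,u)-T\mu(f)$ is bounded from above for $T>0$.

**(B3)** If $V\ne\mathcal C$, then there are $\epsilon_0>0$ and a nondecreasing $\omega:[0,\epsilon_0]\to[0,\infty)$ with $\int_0^{\epsilon_0}\omega(s)s^{-1}ds<\infty$ such that

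$$|f(x+w,u+v)-f(x,u)|\le\omega(|w|+|v|)(1+|f(x,u)|) \tag{1.3}$$

whenever $|x-x_f|\le\epsilon_0$, $w\in V$ and $|w|+|v|\le\epsilon_0$.

We fix any such $\epsilon_0,\omega$, and put $\epsilon_0=1$ if $V=\mathcal C$. Assumption (B3) holds, for instance, if $f\in C^1$ and $|\nabla f|\le C(1+|f|)$ for $x$ near $x_f$.

These assumptions hold in the setting of [13]. Indeed, (A1) of [13] implies (B1) with a larger $a_0$, and (B3) is void for a controllable pair. For such a pair $I^f(0,T,x,u)-T\mu(f)$ either is bounded or tends to $\infty$ [13, Proposition 1.2], so (A2) and (A3) of [13] imply (B2).

## 2. Spaces of perturbations

Let $\rho\in(0,1]$. We denote by $\mathcal U(\rho)$ the set of Borel functions $g:R^{1+n+m}\to R^1$ with the following properties for every $t$:

- $g(t,\cdot,\cdot)$ satisfies (1.2);
- $|g(t,x,u)-f(x,u)|\le\rho$ if $|x|,|u|\le1/\rho$;
- $1/2\le(1+|g(t,x,u)|)/(1+|f(x,u)|)\le2$ if $|x|\le1/\rho$;
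- if $V\ne\mathcal C$, then $g(t,\cdot,\cdot)$ satisfies (1.3) with the same $\epsilon_0,\omega$.

We denote by $\mathcal R(\rho)$ the set of Borel maps $r:R^{1+n+m}\to V$ such that

$$|r(t,x_f,u_f)|\le\rho,\qquad |r(t,x,u)-r(t,y,v)|\le\rho(|x-y|+|u-v|)$$

for all values of the arguments. An *$r$-pair* consists of an absolutely continuous $x$ and a measurable $u$ satisfying

$$x'=Ax+Bu+r(t,x,u)\quad\text{almost everywhere}.$$

If $V=R^n$, this covers all small time-dependent changes of $A$ and $B$.

Let $a_1>0$ be arbitrary. As in [13], $\mathfrak A$ consists of the lower semicontinuous functions $h:R^n\times R^n\to[-a_1,\infty)$ which are bounded on bounded sets. For $h\in\mathfrak A$, let $\mathcal H(h,\rho)$ be the set of $\xi:R^n\times R^n\to[-a_1,\infty)$ such that $|\xi(z)-h(z)|\le\rho$ for $|z|\le1/\rho$. We use the condition

**(H)** for every $z\in R^n\times R^n$, the function $h(z+\cdot)$ is continuous on $\mathcal C^\perp\times\mathcal C^\perp$.

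It holds if $h$ is continuous, and also if $(A,B)$ is controllable.

## 3. Bolza optimal control problems

We consider the problem

$$I^g(0,T,x,u)+\xi(x(0),x(T))\to\min,\qquad (x,u)\text{ is an $r$-pair on }[0,T].$$

We denote it by $P(g,r,\xi,T)$ and its infimum by $\sigma(g,r,\xi,T)$. An *$M$-solution* is an $r$-pair at which the objective is at most $\sigma(g,r,\xi,T)+M$.

**Proposition 3.1.** *There is $C_0>0$ such that for every $(x,u)$ in $X(A,B,0,\infty)$ or in $X(-A,-B,0,\infty)$ the limit*

$$J(x,u)=\lim_{T\to\infty}[I^f(0,T,x,u)-T\mu(f)]$$

*exists in $[-C_0,\infty]$. If it is finite, then $x(t)-x_f\in V$ for all $t$ and $x(t)\to x_f$. For all $M,\epsilon>0$ there is an integer $Q$ such that, if $J(x,u)\le M$, then $|x(0)|\le Q$ and $\{t:|x(t)-x_f|>\epsilon\}$ is covered by $Q$ intervals of length one.*

Pairs $(x_\pm,u_\pm)\in X(\pm A,\pm B,0,\infty)$ form an *$h$-optimal couple* if they minimize

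$$J(x_+,u_+)+J(x_-,u_-)+h(x_+(0),x_-(0)).$$

Let $\pi^f_\pm(p)$ be the infimum of $J$ over the pairs in $X(\pm A,\pm B,0,\infty)$ starting at $p$. The initial points of an $h$-optimal couple minimize $\pi^f_+(p)+\pi^f_-(q)+h(p,q)$, and $J(x_\pm,u_\pm)=\pi_\pm^f(x_\pm(0))<\infty$. Since $J$ is a limit, both pairs are overtaking optimal, that is,

$$\limsup_{T\to\infty}[I^f(0,T,x_\pm,u_\pm)-I^f(0,T,y,v)]\le0$$

for all $(y,v)\in X(\pm A,\pm B,0,\infty)$ with $y(0)=x_\pm(0)$.

The first theorem is the counterpart of [13, Theorem 5.1]. The second is our main result.

**Theorem 3.2.** *Let $\epsilon,M>0$. There are $\rho\in(0,1]$ and an integer $Q$ with the following property. Let $T>0$, $g\in\mathcal U(\rho)$, $r\in\mathcal R(\rho)$, and let $\xi:R^n\times R^n\to[-M,\infty)$ satisfy $\xi(p,q)\le M$ for $|p-x_f|,|q-x_f|\le1$. Then for every $M$-solution $(x,u)$ of $P(g,r,\xi,T)$ the set $\{t:|x(t)-x_f|>\epsilon\}$ is covered by $Q$ intervals of length one.*

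**Theorem 3.3.** *Let $h\in\mathfrak A$ satisfy (H) and let $\epsilon>0$. There is $\rho\in(0,1]$ with the following property. If*

$$T\ge1/\rho,\quad g\in\mathcal U(\rho),\quad r\in\mathcal R(\rho),\quad \xi\in\mathcal H(h,\rho)$$

*and $(x,u)$ is a $\rho$-solution of $P(g,r,\xi,T)$, then there is an $h$-optimal couple $(x_\pm,u_\pm)$ such that*

$$|x(t)-x_+(t)|\le\epsilon,\qquad |x(T-t)-x_-(t)|\le\epsilon\qquad\text{for all }t\in[0,T/2].$$

In the setting of [13], with $a_0$ enlarged as above, $\mathcal U(\rho)$ and $\mathcal H(h,\rho)$ contain neighborhoods of $f$ and $h$ in the spaces used there. The functions $\pi^f_+,\pi^f_-$ are then the functions $\pi^f,\pi^f_-$ of that paper. Hence [13, Theorem 5.3] follows from the case $\mathcal C=R^n$, $r=0$.

The restrictions on the perturbations are needed for every $f$ satisfying (B1)–(B3).

**Theorem 3.4.** *Let $\rho,Q>0$.*

(a) *Let $p\notin V$. For every sufficiently large $T$ there is a Borel function $b:R^1\to[-\rho,\rho]$ such that every trajectory of $x'=Ax+Bu+b(t)p$ on $[0,T]$ satisfies*

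$$\operatorname{mes}\{t\in[0,T]:|x(t)-x_f|>1\}>Q. \tag{3.1}$$

(b) *Let $V\ne\mathcal C$. Let $\tilde\omega$ be a bounded, continuous, concave, nondecreasing function on $[0,\infty)$ with $\tilde\omega(0)=0$ and $\int_0^1\tilde\omega(s)s^{-1}ds=\infty$. For every sufficiently large $T$ there is a continuous $y:R^1\to R^n$ such that, for*

$$g(t,x,u)=f(x,u)+\rho\,\tilde\omega(|x-y(t)|),$$

*every $1$-solution of $P(g,0,0,T)$ satisfies (3.1).*

(c) *Let $\mathcal C\ne R^n$ and $V\ne\{0\}$. There is a bounded lower semicontinuous $h$ for which the assertion of Theorem 3.3 is false.*

**Corollary 3.5.** *Each of Theorems 3.2 and 3.3 remains true*

1. *with (1.3) deleted from the definition of $\mathcal U(\rho)$ if and only if all uncontrollable eigenvalues are imaginary;*
2. *with $V$ replaced by $R^n$ in the definition of $\mathcal R(\rho)$ if and only if no uncontrollable eigenvalue is imaginary;*
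3. *with both changes if and only if $(A,B)$ is controllable.*

*Proof.* Under the stated spectral conditions the changes have no effect. Conversely, Theorem 3.2 gives a uniform upper bound for the measure in (3.1). By Proposition 3.1, so does Theorem 3.3 with $h=0$ and $\epsilon=1/2$. Now apply Theorem 3.4(a) and (b). □

**Example 3.6.** Let $x_1'=x_2$, $x_2'=0$, $x_3'=u$ and $f=|x|^2+u^2-|x_2|^{1/2}$. Here $V=\mathcal C$ is the $x_3$-axis. Every trajectory outside this axis has a positive or infinite lower average cost, and (B1)–(B3) hold with $x_f=0$, $\mu(f)=0$. For $s=T^{-3/2}$ the trajectory $(st,s,0)$ stays within $O(T^{-1/2})$ of the origin on $[0,T]$, and its cost is $1/3+T^{-2}-T^{1/4}$. Hence $\sigma(f,0,0,T)-T\mu(f)\to-\infty$. Thus Theorem 3.3 covers problems which have no two-term expansion of the value and no storage function bounded near $x_f$.

## 4. Auxiliary results

Translating $x,u$ and subtracting $\mu(f)$ from all integrands, we assume from now on that

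$$x_f=0,\qquad u_f=0,\qquad \mu(f)=f(0,0)=0.$$

An *approximating sequence* consists of $g_k\in\mathcal U(\rho_k)$ and $r_k\in\mathcal R(\rho_k)$ with $\rho_k\to0$. Its subsequences are approximating, and so is the constant sequence $(f,0)$. The normalization preserves (1.3) up to a constant factor in $\omega$. With a new $\psi$ and a fixed $a\ge2$ we have

$$f,\ g_k\ge\max\{\psi(|x|),|Ax+Bu|-a|x|\}-a\ge-a. \tag{4.1}$$

For each $N$, $g_k\to f$ uniformly on $\{|x|,|u|\le N\}$, and for large $k$

$$a^{-1}\le(1+|g_k|)/(1+|f|)\le a\quad\text{on }\{|x|\le N\}. \tag{4.2}$$

In this section an approximating sequence is fixed. The cost of an $r_k$-pair means its $g_k$-cost.

We use the classical lower semicontinuity theorem [6]. If $f$ is continuous, bounded from below and convex in $u$, then on a bounded interval $I^f$ is sequentially lower semicontinuous under uniform convergence of $x$ and weak $L^1$ convergence of $u$.

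**Lemma 4.1.** *Let $(x_k,u_k)$ be $r_k$-pairs on $[s_k,s_k+\ell_k]$ with costs bounded from above, where $\ell_k\to\ell\in(0,\infty)$. There are a subsequence and $(x,u)\in X(A,B,0,\ell)$ such that*

$$x_k(s_k+t_k)\to x(t),\qquad I^f(t,t',x,u)\le\liminf_k I^{g_k}(s_k+t_k,s_k+t_k',x_k,u_k)$$

*whenever $0\le t_k\le t_k'\le\ell_k$, $t_k\to t$ and $t_k'\to t'$.*

*Proof.* Let $M$ bound the integrals of $g_k+a$ along the pairs. By (4.1) there is $N_0$ such that $|x_k|\le N_0$ at some point of the $k$th interval. Put $N=(N_0+M+2)e^{a(\ell+1)}$, and take the largest subinterval around that point on which $|x_k|\le N$. By (4.2) and the superlinear growth of $f$, the integrals of $|u_k|$ over these subintervals are bounded for large $k$. Hence those of $|r_k(t,x_k,u_k)|$ tend to zero. Since

$$|x_k'|\le a|x_k|+(g_k+a)+|r_k|,$$

Gronwall's inequality gives $|x_k|<N$ on the subinterval for large $k$. The subinterval is therefore the whole interval.

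Translate time by $s_k$ and extend the pairs to $[0,\ell+1]$, taking $u_k=0$ and $x_k$ constant after $\ell_k$. By superlinearity the $u_k$ are uniformly integrable, and so the $x_k$ are equicontinuous. Along a subsequence $x_k\to x$ uniformly and $u_k\to u$ weakly in $L^1$. The limit solves (1.1) on $[0,\ell]$.

Choose $R_k\to\infty$ so slowly that $\sup\{|g_k-f|:|x|\le N,\ |u|\le R_k\}\to0$. Let $\tilde u_k=u_k$ where $|u_k|\le R_k$, and $\tilde u_k=0$ elsewhere. The exceptional sets have measure tending to zero, so $\tilde u_k\to u$ weakly. Also $I^{g_k}(\Delta,x_k,u_k)\ge I^f(\Delta,x_k,\tilde u_k)-o(1)$, uniformly in $\Delta\subset[0,\ell_k]$. It remains to apply lower semicontinuity on compact subintervals of $(t,t')$ and to use $f\ge-a$ on the rest. □

By a diagonal argument the lemma extends to $\ell=\infty$, with locally uniform convergence, if the costs on $[s_k,s_k+t]$ are bounded from above for each fixed $t$. It also holds with time reversed.

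**Lemma 4.2.** *Let $(y,v)\in X(A,B,0,S)$, $S<\infty$, have finite $f$-cost. Let $s_k\in R^1$, and let measurable functions $w_k,\nu_k$ tend to zero uniformly. Then $g_k(s_k+t,y+w_k,v+\nu_k)\to f(y,v)$ in $L^1(0,S)$.*

*Proof.* The convergence holds pointwise. By (4.2) and (B1), for large $k$ it is dominated by a multiple of $1+|f(y,v)|$. □

We say that $x$ has a *$\delta$-rest* in $\Delta$ if $|x|\le\delta$ on some closed subinterval of $\Delta$ of length $3$.

**Lemma 4.3.** (i) *If $(x_k,u_k)$ are $r_k$-pairs on intervals $\Delta_k$ with $|\Delta_k|\to\infty$, then*

$$\lambda:=\liminf_k|\Delta_k|^{-1}I^{g_k}(\Delta_k,x_k,u_k)\ge0 .$$

(ii) *For each $\delta>0$ there is $L\ge1$ such that, for $k\ge L$, every $r_k$-pair on a compact interval $\Delta$ with no $\delta$-rest satisfies*

$$I^{g_k}(\Delta,x,u)\ge|\Delta|/L-L. \tag{4.3}$$

*Proof.* Suppose in (i) that $\lambda\le0$, and pass to a subsequence realizing $\lambda$. Write $\Delta_k=[s_k,s_k+\ell_k]$ and put

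$$\lambda_k=\ell_k^{-1}I^{g_k}(\Delta_k,x_k,u_k)+\ell_k^{-1/2},\qquad \varphi_k(t)=I^{g_k}(s_k,s_k+t,x_k,u_k)-\lambda_kt .$$

Let $\tau_k$ maximize $\varphi_k$ on $[0,\ell_k]$. We have $\varphi_k(\tau_k)\ge0$, $\varphi_k(\ell_k)=-\ell_k^{1/2}$ and $\varphi_k'\ge-a-\lambda_k$. Hence $\ell_k-\tau_k\to\infty$. By maximality, the cost on $[s_k+\tau_k,s_k+\tau_k+t]$ is at most $\lambda_kt$.

Lemma 4.1 gives a limit $(x,u)\in X(A,B,0,\infty)$ with $I^f(0,t,x,u)\le\lambda t$ for all $t$. By (B2), $\lambda=0$ and $x(t)\to0$. This proves (i). It also shows that, if $\lambda=0$, then for each $\delta>0$ infinitely many $x_k$ have a $\delta$-rest.

If (ii) fails, then for every $j$ there are $k_j\ge j$ and an $r_{k_j}$-pair on an interval $\Delta_j$, with no $\delta$-rest and with cost less than $|\Delta_j|/j-j$. By (4.1), $|\Delta_j|\to\infty$. This contradicts the preceding paragraph. □

Let $\Pi$ be the orthogonal projection onto $V^\perp$ and let $A_0=\Pi A|_{V^\perp}$. For any $r_k$-pair, $z=\Pi x$ solves $z'=A_0z$. The spectrum of $A_0$ is imaginary, so its semisimple part generates isometries of some inner product norm $\|\cdot\|$. The nilpotent part commutes with it. Hence $\|z(t)\|^2$ is a polynomial of degree less than $2n$ for every solution $z$. Consequently there is $C_*>0$ with the following property:

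**(P)** if an interval $\Delta$ is cut into $4n$ equal parts, each containing a point where $|z|\le\delta$, then $|z(t)|\le C_*\delta$ whenever $\operatorname{dist}(t,\Delta)\le|\Delta|$.

To see this, apply Lagrange interpolation to $\|z\|^2$ at $2n$ such points taken from alternate parts.

**Lemma 4.4.** *Let $(x_k,u_k)$ be $r_k$-pairs on $[0,T_k]$, where $T_k\to\infty$ and $\limsup_kT_k^{-1}I^{g_k}(0,T_k,x_k,u_k)\le0$. If $0\le\alpha<\beta\le1$ and $\delta>0$, then $x_k$ has a $\delta$-rest in $[\alpha T_k,\beta T_k]$ for large $k$. Moreover, $\max_t\operatorname{dist}(x_k(t),V)\to0$.*

*Proof.* By Lemma 4.3(i), the cost outside $[\alpha T_k,\beta T_k]$ is at least $-o(T_k)$. The cost inside is therefore at most $o(T_k)$, and (4.3) gives the first assertion. The second follows from the first and (P). □

## 5. Auxiliary results on gluing trajectories

In this section $W$ is either $\mathcal C$ or $V$. We write $\|w,\nu\|_\Delta$ for the essential supremum of $|w|+|\nu|$ on $\Delta$. Relations between controls are understood almost everywhere.

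**Lemma 5.1.** *There are $C_1,\rho_*>0$ and $\theta\in[0,1)$, with $\theta=0$ if $W=\mathcal C$, such that the following holds. Let a compact interval be cut into consecutive intervals $\Delta_i$ with lengths in $[1,2]$. Let $r\in\mathcal R(\rho_*)$ take values in $W$. Let $y$ be absolutely continuous and $v$ measurable, and suppose that the defect*

$$d=y'-Ay-Bv-r(t,y,v)$$

*is integrable with values in $W$. Then there is an $r$-pair $(y+w,v+\nu)$ such that $w(t)\in W$ for all $t$, $w\perp\mathcal C$ at the ends of every $\Delta_i$, and, with the convention $0^0=1$,*

$$\|w,\nu\|_{\Delta_i}\le C_1\beta_i,\qquad \beta_i:=\sum_j\theta^{|i-j|}\int_{\Delta_j}|d|\,dt .$$

*Proof.* We first solve $w'=Aw+B\nu+\chi$ for an integrable $W$-valued function $\chi$. Let $H=W\cap\mathcal C^\perp$, and let $\Pi_{\mathcal C},\Pi_H$ be the orthogonal projections. With $w=w_1+w_2\in\mathcal C\oplus H$ the equation becomes

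$$w_2'=\Pi_HAw_2+\Pi_H\chi,\qquad w_1'=Aw_1+B\nu+\Pi_{\mathcal C}(Aw_2+\chi).$$

If $H=\{0\}$, put $\theta=0$. Otherwise $\Pi_HA|_H$ has no imaginary eigenvalues, so its Green function on the line is $O(\theta^{2|t|})$ for some $\theta\in(0,1)$. Let $w_2$ be the convolution of this function with $\Pi_H\chi$ extended by zero.

The restriction of (1.1) to $\mathcal C$ is controllable. On each $\Delta_i$ let $\nu$ be the control of least $L^2$ norm for which $w_1$ vanishes at both ends. The controllability Gramians for lengths in $[1,2]$ have uniformly bounded inverses. We obtain a linear map $G\chi=(w,\nu)$ with

$$\|G\chi\|_{\Delta_i}\le C\sum_j\theta^{2|i-j|}\int_{\Delta_j}|\chi|\,dt,$$

where $C\ge1$ depends only on $A,B,W$.

Put $C_1=2C$, $\rho_*=(1-\theta)/(8C)$ and

$$\Phi(w,\nu)=G\big(r(t,y+w,v+\nu)-r(t,y,v)-d\big).$$

Since $\sum_j\theta^{|i-j|}\le2/(1-\theta)$, the map $\Phi$ has Lipschitz constant at most $1/2$ in $L^\infty$. Note that $\theta^{|i-j|}\beta_j\le\beta_i$. Hence, if $\|w,\nu\|_{\Delta_j}\le C_1\beta_j$ for all $j$, then

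$$\|\Phi(w,\nu)\|_{\Delta_i}\le C\beta_i+2C\rho_*C_1\sum_j\theta^{2|i-j|}\beta_j\le C_1\beta_i .$$

The fixed point of $\Phi$ therefore has the required properties. □

For $T\ge1$ we cut $[0,T]$ into $\lfloor T\rfloor$ *cells*. The cell beginning at $\lfloor T/2\rfloor$ has length in $[1,2)$, and all others have length one. Their ends are called *nodes*.

A *$W$-sequence* consists of an approximating sequence with $W$-valued $r_k$, and of $r_k$-pairs $(x_k,u_k)$ on $[0,T_k]$, $T_k\ge1$, such that $\max_t\operatorname{dist}(x_k(t),W)\to0$.

Given a $W$-sequence, let $\zeta_k$ be the orthogonal projection of $x_k$ onto $W^\perp$. The defect of $(\zeta_k,0)$ is $-\Pi_WA\zeta_k-r_k(t,\zeta_k,0)$. It lies in $W$ and tends to zero uniformly. For large $k$, Lemma 5.1 turns $(\zeta_k,0)$ into an $r_k$-pair $(\bar x_k,\bar u_k)$, which we call the *reference pair*. It satisfies

$$\|\bar x_k,\bar u_k\|_{[0,T_k]}\to0,\qquad x_k-\bar x_k\in W,\qquad \bar x_k\perp\mathcal C\ \text{at the nodes}. \tag{5.1}$$

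In particular,

$$\gamma_k:=\operatorname*{ess\,sup}_t|g_k(t,\bar x_k,\bar u_k)|\to0 .$$

A cell $\Delta$ is *$K$-tame* for $(y,v)$ if $|y|\le\epsilon_0$ on $\Delta$ and $\int_\Delta(1+|g_k(t,y,v)|)\,dt\le K$.

**Lemma 5.2.** *Let a $W$-sequence and $K\ge4$ be given. There are $C_2>0$ and a function $\eta$, with $\eta(\delta)\to0$ as $\delta\to0$, such that the following holds for each sufficiently small $\delta>0$ and all $k\ge k(\delta)$.*

*Let $G_1,\dots,G_q\subset[0,T_k]$ be nonoverlapping nondegenerate intervals with ends at nodes, called gaps. Let $F$ be the complement in $[0,T_k]$ of the corresponding open intervals. Let $(y,v)$ be defined on $F$ and be an $r_k$-pair on each nondegenerate component. Assume that $y-\bar x_k\in W$ on $F$ and that $|y|\le\delta$ at the ends of the gaps. Then there is an $r_k$-pair $(\hat y,\hat v)$ on $[0,T_k]$ such that:*

(i) *$\hat y-\bar x_k\in W$ everywhere, $\hat y-y\perp\mathcal C$ at the nodes in $F$, and*

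$$\|\hat y,\hat v\|_{G_j}\le C_2\delta,\qquad |\hat y-y|+|\hat v-v|\le C_2\delta\ \text{ on }F.$$

*If $W=\mathcal C$, the two pairs coincide on $F$.*

(ii) *With $\Delta$ running over the cells in $F$ which are $K$-tame for $(y,v)$,*

$$\sum_jI^{g_k}(G_j,\hat y,\hat v)+\sum_\Delta|I^{g_k}(\Delta,\hat y,\hat v)-I^{g_k}(\Delta,y,v)|\le\sum_j\big(\eta(\delta)+\gamma_k|G_j|\big).$$

*Proof.* We may assume that $q\ge1$, $\|\bar x_k,\bar u_k\|_{[0,T_k]}\le\delta\le\epsilon_0$ and $\gamma_k\le1$. On each gap put $(y,v)=(\bar x_k+l,\bar u_k)$. Here $l$ is affine on each cell, equals $y-\bar x_k$ at the ends of the gap, and vanishes at its interior nodes.

The defect of the extended pair lies in $W$ and is $O(\delta)$. It is supported on the first and last cells of the gaps. Let $D$ be the set of indices of these cells, so that $\#D\le2q$. Lemma 5.1 gives an $r_k$-pair with

$$\|\hat y-y,\hat v-v\|_{\Delta_i}\le C\delta\,\theta^{\operatorname{dist}(i,D)},$$

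where $C$ is independent of $k,\delta,q$. This yields (i).

For large $k$, the cost of $(\hat y,\hat v)$ on a cell indexed by $D$ is at most

$$\eta_1(\delta)=\delta+2\max\{|f(x,u)|:|x|+|u|\le C_2\delta\}.$$

On the other cells of the gaps $(y,v)$ is the reference pair. These cells are $K$-tame, and the cost of $(y,v)$ on them is at most $\gamma_k$ per unit time. If $W=\mathcal C$, then (ii) follows with $\eta=2\eta_1$.

Otherwise $V\ne\mathcal C$, and we assume $C\delta\le\epsilon_0$. By (1.3), the absolute changes of cost on all $K$-tame cells sum to at most

$$K\sum_i\omega\big(C\delta\theta^{\operatorname{dist}(i,D)}\big)\le q\,\eta_2(\delta),\qquad \eta_2(\delta):=4K\sum_{j\ge0}\omega(C\delta\theta^j).$$

Since $\omega$ is nondecreasing,

$$\sum_{j\ge0}\omega(s\theta^j)\le\omega(s)+|\log\theta|^{-1}\int_0^s\omega(t)t^{-1}dt\to0\quad\text{as }s\to0. \tag{5.2}$$

Thus (ii) holds with $\eta=2\eta_1+\eta_2$. □

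## 6. Proof of Proposition 3.1

We say that $W\in\{\mathcal C,V\}$ has *property (E)* if the following holds. Whenever $(x_k,u_k)\in X(A,B,0,T_k)$, $T_k\ge1$, $x_k$ takes values in $W$ and $x_k(0),x_k(T_k)\to0$, we have:

- (E1) $\liminf_kI^f(0,T_k,x_k,u_k)\ge0$;
- (E2) this inequality is strict if $\inf_k\max_t|x_k(t)|>0$.

Property (E1) implies that there is $C_0>0$ such that

$$I^f(\Delta,x,u)\ge-C_0\quad\text{for all solutions of (1.1) in $W$ and all compact }\Delta. \tag{6.1}$$

Indeed, by (E1) and (4.1) there is $\delta>0$ such that every solution in $W$ with both ends in the closed $\delta$-ball costs at least $-a$. Cut an arbitrary solution in $W$ at the first and last times at which $|x|\le\delta$. By (4.3), each outer piece costs at least $-L$. So does the whole solution if there are no such times.

Property (E2) implies, by contradiction, that for every $\epsilon>0$ there is $c=c(\epsilon)\in(0,1]$ such that

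$$I^f(\Delta,x,u)>c \tag{6.2}$$

for every solution of (1.1) in $W$ with $|\Delta|\ge1$, $|x|\le c$ at both ends of $\Delta$, and $\max_\Delta|x|\ge\epsilon$.

**Lemma 6.1.** *The subspace $\mathcal C$ has property (E).*

*Proof.* By controllability on $\mathcal C$, we can attach arcs of length one at both ends of $(x_k,u_k)$ to obtain a loop from $0$ to $0$. The states and controls on these arcs can be taken to tend to zero uniformly, so the cost changes by $o(1)$. Repeating a loop periodically and using $\mu(f)=0$ shows that its cost is nonnegative. This gives (E1), and hence (6.1).

If (E2) fails, a subsequence of the loops has summable costs. Their concatenation does not tend to $0$. By (6.1), its cost on every $[0,t]$ is at most the sum of these costs plus $C_0$. This contradicts (B2). □

Given a $W$-sequence and numbers $\delta,c>0$, call a node a *stop* if $|x_k|\le\delta$ there. A *block* is an interval between two consecutive stops. It is *cheap* if the cost of $(x_k,u_k)$ on it is at most $c$, and *expensive* otherwise.

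**Lemma 6.2.** *Let $W$ have property (E) and let a $W$-sequence be given. Let $\epsilon\in(0,\epsilon_0]$, $c=c(\epsilon)$, $\delta\in(0,c]$ and $K_0=2C_0+4a+4$. There is $L'>0$ such that for all large $k$:*

(i) *on each cheap block $|x_k|<\epsilon$, and all its cells are $K_0$-tame for $(x_k,u_k)$;*

(ii) *each expensive block $G$ satisfies*

$$|G|\le L'I^{g_k}(G,x_k,u_k),\qquad c/4+\gamma_k|G|\le\tfrac12I^{g_k}(G,x_k,u_k).$$

*Proof.* An interval of length $3$ has a node in its interior, so a block contains no $\delta$-rest. By (4.3), a block of cost $I$ has length at most $L(I+L)$. Since $\gamma_k\to0$, this gives (ii) with $L'=L(1+L/c)$.

The lengths of cheap blocks lie in $[1,L(1+L)]$. Suppose that (i) fails for infinitely many $k$, and apply Lemma 4.1 to the offending blocks. The limit lies in $W$, has both ends in the closed $c$-ball and costs at most $c$. By (6.2) it satisfies $\max|x|<\epsilon$. The same is then true of $x_k$ on these blocks for large $k$.

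Thus these blocks contain cells which are not $K_0$-tame. Since $|g_k|\le g_k+2a$, such cells cost more than $2C_0+2$. Pass to a subsequence along which their positions in the blocks converge. By Lemma 4.1 and (6.1), the rest of each block costs at least $-2C_0-o(1)$. The total cost is then at least $2-o(1)$, contradicting $c\le1$. □

The constant $K_0$ does not depend on $\delta$. We may therefore fix $\eta$ in Lemma 5.2 before choosing $\delta$.

**Lemma 6.3.** *The subspace $V$ has property (E).*

*Proof.* Assume that $V\ne\mathcal C$, and let $(x_k,u_k)$ be as in the definition of (E). The projection $\zeta_k$ of $x_k$ onto $\mathcal C^\perp$ lies in $H=V\cap\mathcal C^\perp$ and solves $\zeta'=\Pi_HA\zeta$. Splitting it into stable and unstable parts gives

$$|\zeta_k(t)|\le\tau_k\theta_1^{\min\{t,T_k-t\}},\qquad \tau_k\to0,$$

with a fixed $\theta_1\in(0,1)$. Thus we have a $\mathcal C$-sequence with $(g_k,r_k)=(f,0)$. Since $\theta=0$ for $W=\mathcal C$, its reference pairs lie in $V$ and satisfy

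$$|\bar x_k(t)|+|\bar u_k(t)|\le C\tau_k\theta_1^{\min\{t,T_k-t\}}. \tag{6.3}$$

Fix $\epsilon\in(0,\epsilon_0]$. Use Lemmas 5.2 and 6.2 with $W=\mathcal C$, its constants $c,K_0$, and $K=K_0$. Take $\delta\le c$ so small that $\eta(\delta)\le c/4$, $C_2\delta\le\epsilon_0$, and $|f(x,u)|\le1$ for $|x|+|u|\le C_2\delta$. For large $k$, both $0$ and $T_k$ are stops.

Take all expensive blocks as gaps and keep $(x_k,u_k)$ elsewhere. Let $\Sigma_k$ be the total cost of these blocks. The resulting pair $(\hat y_k,\hat v_k)$ has the same endpoints as $x_k$, all cells are $K_0$-tame for it, and

$$I^f(0,T_k,x_k,u_k)\ge I^f(0,T_k,\hat y_k,\hat v_k)+\Sigma_k/2 .$$

The pair $(\hat y_k-\bar x_k,\hat v_k-\bar u_k)$ solves (1.1) in $\mathcal C$, and its endpoints tend to zero. By (1.3), (6.3) and (5.2) with $\theta_1$ in place of $\theta$, its cost differs from that of $(\hat y_k,\hat v_k)$ by $o(1)$. Lemma 6.1 gives

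$$I^f(0,T_k,x_k,u_k)\ge\Sigma_k/2-o(1).$$

This proves (E1). If $\max|x_k|\ge\epsilon$ for all $k$, then $\Sigma_k>c$ for large $k$ by Lemma 6.2(i). This proves (E2). □

From now on $C_0$, $c(\epsilon)$ and $K_0$ refer to $W=V$.

*Proof of Proposition 3.1.* All the estimates used below concern compact intervals. They apply to $X(-A,-B,0,\infty)$ after time is reversed on each such interval.

If $\liminf_TI^f(0,T,x,u)=\infty$, there is nothing to prove. Suppose that this lower limit is at most $M$. Lemma 4.4, applied along a sequence realizing it, shows that $x$ takes values in $V$. By (6.1),

$$-C_0\le I^f(s,t,x,u)\le M+2C_0\qquad(0\le s<t).$$

Lemma 4.1 now bounds $|x(0)|$ in terms of $M$.

Let $c=c(\epsilon)$. By (4.3), the integers at which $|x|\le c$ cut $[0,\infty)$ into intervals whose lengths are bounded in terms of $M,\epsilon$. Suppose that $N$ of the intervals between consecutive such integers contain a point with $|x|\ge\epsilon$. Merging them with the intervals between them, we obtain $N$ adjacent intervals to which (6.2) applies. Hence $Nc\le M+2C_0$. This proves the covering assertion and shows that $x(t)\to0$.

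Finally, choose $s_k\to\infty$ and $t_k\ge s_k+1$ along which $I^f(0,\cdot,x,u)$ tends to its upper and lower limits, respectively. By (E1) on $[s_k,t_k]$, the two limits coincide. □

## 7. An auxiliary result for Theorems 3.2 and 3.3

**Lemma 7.1.** *Let $(g_k,r_k)$ be an approximating sequence and let $T_k\to\infty$. Let $(y_\pm,v_\pm)\in X(\pm A,\pm B,0,\infty)$ satisfy $J_\pm:=J(y_\pm,v_\pm)<\infty$. Suppose that $\xi_k\ge-M$, and that $\xi_k(p,q)\le M$ if $|p|,|q|\le1$ or if $|p-y_+(0)|,|q-y_-(0)|\le1$. Let $(x_k,u_k)$ be an $M_k$-solution of $P(g_k,r_k,\xi_k,T_k)$, where $M_k\le M$. Then these data form a $V$-sequence.*

*Let further $\epsilon\in(0,\epsilon_0]$, $c=c(\epsilon)$, $\kappa\in(0,1]$ and $S_1>0$. There is $\delta\in(0,c]$ such that for all large $k$ there are:*

- *integers $\alpha_k^\pm>S_1$ for which $\alpha_k^+$ and $T_k-\alpha_k^-$ are stops;*
- *points $p_k^\pm\in y_\pm(0)+\mathcal C^\perp$ with $|p_k^\pm-y_\pm(0)|\le\kappa$.*

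*They have the following property. Let $I_k^+,I_k^-$ be the costs of $(x_k,u_k)$ on $[0,\alpha_k^+]$ and $[T_k-\alpha_k^-,T_k]$, and let $\Sigma_k$ be the total cost of the expensive blocks between these intervals. Then the sequences $\alpha_k^\pm$, $I_k^\pm$, $\Sigma_k$ are bounded, and*

$$I_k^++I_k^-+\Sigma_k/2+\xi_k(x_k(0),x_k(T_k))\le J_++J_-+\xi_k(p_k^+,p_k^-)+M_k+9\kappa. \tag{7.1}$$

*Proof.* Lemma 5.1, applied to $(0,0)$ with $W=V$, gives $r_k$-pairs on $[0,T_k]$ tending to zero uniformly. Comparison with them shows that $I^{g_k}(0,T_k,x_k,u_k)\le o(T_k)$. By Lemma 4.4 we have a $V$-sequence. Let $(\bar x_k,\bar u_k)$ be its reference pairs.

*Choice of constants.* By Proposition 3.1, $y_\pm$ take values in $V$, and there is an integer $S_0\ge1$ with $|y_\pm|\le\epsilon_0/2$ on $[S_0,\infty)$. By (6.1) and (4.1) there is $K\ge K_0$ such that

$$\int_j^{j+1}(1+|f(y_\pm,v_\pm)|)\,dt\le K-1\qquad(j=0,1,\dots).$$

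Take $C_2,\eta$ from Lemma 5.2 for this $K$.

By Lemma 4.2 there is $\delta'>0$ with the following property for large $k$. Any pair within uniform distance $\delta'$ of $(y_+,v_+)$ on $[0,S_0]$ has $g_k$-cost at most $I^f(0,S_0,y_+,v_+)+\kappa$ there. The analogous statement holds for $(y_-,v_-)(T_k-\cdot)$ on $[T_k-S_0,T_k]$.

Choose $\delta\le c$ small enough for Lemma 5.2 and such that

$$\eta(\delta)\le\min\{c/4,\kappa\},\qquad 2C_2\delta\le\min\{\delta',\kappa\}.$$

Then choose an integer $S>\max\{S_0,S_1\}$ with

$$|y_\pm(S)|\le\delta/2,\qquad I^f(0,S,y_\pm,v_\pm)\le J_\pm+\kappa .$$

Let $\alpha_k^+$ be the first stop after $S$, and $T_k-\alpha_k^-$ the last stop before $T_k-S$. By Lemma 4.4, for large $k$ these exist and $\alpha_k^\pm\le T_k/3$, so the $\alpha_k^\pm$ are integers. By (4.1) and (4.3),

$$I_k^\pm\ge-aS+(\alpha_k^\pm-S)/L-L. \tag{7.2}$$

*Construction of a competitor.* On $[0,S]$ the defect of $(y_++\bar x_k,v_++\bar u_k)$ is

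$$r_k(t,\bar x_k,\bar u_k)-r_k(t,y_++\bar x_k,v_++\bar u_k).$$

It lies in $V$. It tends to zero in $L^1$, because $v_+$ is integrable on $[0,S]$ by (B1). By Lemma 5.1 and (5.1) there are $r_k$-pairs $(y_k,v_k)$ on $[0,S]$ which converge uniformly to $(y_+,v_+)$ and satisfy

$$y_k-\bar x_k\in V,\qquad y_k(0)-y_+(0)\perp\mathcal C.$$

Define $(y_k,v_k)$ on $[T_k-S,T_k]$ in the same way, starting from $(y_-,v_-)(T_k-\cdot)$.

For large $k$ we have $|y_k(S)|,|y_k(T_k-S)|\le\delta$. By Lemma 4.2, the cells in $[S_0,S]$ and in $[T_k-S,T_k-S_0]$ are $K$-tame for $(y_k,v_k)$. Its costs on these two intervals are at most $I^f(S_0,S,y_\pm,v_\pm)+\kappa$, respectively.

Take as gaps $[S,\alpha_k^+]$, $[T_k-\alpha_k^-,T_k-S]$ and all expensive blocks between them. On the rest of $[\alpha_k^+,T_k-\alpha_k^-]$, including the stops, put $(y_k,v_k)=(x_k,u_k)$. Let $(\hat y_k,\hat v_k)$ be given by Lemma 5.2, and put $p_k^+=\hat y_k(0)$, $p_k^-=\hat y_k(T_k)$. By Lemma 5.2(i), these points have the stated properties for large $k$.

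*Comparison of costs.* Let $\Sigma_k'$ be the total cost of the cheap blocks in $[\alpha_k^+,T_k-\alpha_k^-]$. On $[0,S_0]$ and $[T_k-S_0,T_k]$ we estimate the cost of $(\hat y_k,\hat v_k)$ by the choice of $\delta'$. All other cells outside the gaps are $K$-tame for $(y_k,v_k)$, by the above and Lemma 6.2(i). Lemmas 5.2(ii) and 6.2(ii) give

$$I^{g_k}(0,T_k,\hat y_k,\hat v_k)\le J_++J_-+8\kappa+\Sigma_k'+\Sigma_k/2+\gamma_k(\alpha_k^++\alpha_k^-).$$

The cost of $(x_k,u_k)$ is $I_k^++I_k^-+\Sigma_k'+\Sigma_k$. Since it is an $M_k$-solution, (7.1) holds with $8\kappa+\gamma_k(\alpha_k^++\alpha_k^-)$ in place of $9\kappa$.

As $\gamma_k\to0$, this inequality and (7.2) show that $\alpha_k^\pm$, $I_k^\pm$ and $\Sigma_k$ are bounded. Hence $\gamma_k(\alpha_k^++\alpha_k^-)\le\kappa$ for large $k$, and (7.1) follows. □

## 8. Proof of Theorem 3.2

We may assume that $\epsilon\le\epsilon_0$. If the theorem is false, take for each $k$ a counterexample with $\rho=1/k$ and $Q=k$. Then $T_k>k$. Apply Lemma 7.1 with $(y_\pm,v_\pm)=(0,0)$ and $\kappa=1$.

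By Lemma 6.2(i), for large $k$ the set $\{t:|x_k(t)|>\epsilon\}$ lies in the union of $[0,\alpha_k^+]$, $[T_k-\alpha_k^-,T_k]$ and the expensive blocks between them. By Lemma 6.2(ii), this union consists of at most $\alpha_k^++\alpha_k^-+L'\Sigma_k$ cells. This number is bounded, and each cell is covered by two unit intervals. This contradiction proves Theorem 3.2. □

## 9. Proof of Theorem 3.3

It suffices to prove the assertion with $2\epsilon$ in place of $\epsilon$, where $\epsilon\le\epsilon_0$. Put $c=c(\epsilon)$. Suppose that for each $k$ there is a counterexample $T_k,g_k,r_k,\xi_k,(x_k,u_k)$ with $\rho=1/k$.

The functions $\xi_k\ge-a_1$ converge to $h$ uniformly on bounded sets. Hence, after finitely many terms are discarded, Lemma 7.1 applies with $M_k=1/k$ to any $(y_\pm,v_\pm)$ with finite $J$.

First apply it with $(y_\pm,v_\pm)=(0,0)$. Together with Lemma 6.2 and (4.1), it bounds the costs of $(x_k,u_k)$ on all cells, uniformly for large $k$. By Lemma 4.1 we may pass to a subsequence for which

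$$x_k\to x_+,\qquad x_k(T_k-\cdot)\to x_-\qquad\text{locally uniformly on }[0,\infty). \tag{9.1}$$

Here $(x_\pm,u_\pm)\in X(\pm A,\pm B,0,\infty)$, and the lower semicontinuity inequalities of that lemma hold.

Now let $(y_\pm,v_\pm)$ be arbitrary pairs with finite $J$, and let $\kappa\in(0,1]$, $S_1>0$. Put

$$h_\kappa=\sup\{h(y_+(0)+p,\ y_-(0)+q):\ p,q\in\mathcal C^\perp,\ |p|,|q|\le\kappa\}.$$

By (H), $h_\kappa\to h(y_+(0),y_-(0))$ as $\kappa\to0$. Along a further subsequence the integers $\alpha_k^\pm$ of Lemma 7.1 take constant values $\alpha^\pm>S_1$. Passing to the limit in (7.1) along it, and using the lower semicontinuity of $h$, we obtain

$$\begin{aligned}&I^f(0,\alpha^+,x_+,u_+)+I^f(0,\alpha^-,x_-,u_-)+h(x_+(0),x_-(0))+\tfrac12\limsup_k\Sigma_k\\&\qquad\le J(y_+,v_+)+J(y_-,v_-)+h_\kappa+9\kappa .\end{aligned} \tag{9.2}$$

Discard the nonnegative term containing $\Sigma_k$, and let $S_1\to\infty$ and $\kappa\to0$. By Proposition 3.1,

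$$J(x_+,u_+)+J(x_-,u_-)+h(x_+(0),x_-(0))\le J(y_+,v_+)+J(y_-,v_-)+h(y_+(0),y_-(0)).$$

Thus $(x_\pm,u_\pm)$ is an $h$-optimal couple, and both values $J(x_\pm,u_\pm)$ are finite.

We use (9.2) once more, now with $(y_\pm,v_\pm)=(x_\pm,u_\pm)$. Choose $\kappa$ and $S_1$ so that

$$h_\kappa-h(x_+(0),x_-(0))+9\kappa\le c/8$$

and, for all $t\ge S_1$,

$$|I^f(0,t,x_\pm,u_\pm)-J(x_\pm,u_\pm)|\le c/8,\qquad |x_\pm(t)|\le\epsilon .$$

Then $\limsup_k\Sigma_k\le3c/4$ along the corresponding subsequence. For large $k$ in this subsequence there are therefore no expensive blocks in $[\alpha^+,T_k-\alpha^-]$. By Lemma 6.2(i), $|x_k|<\epsilon$ on this interval. Hence

$$|x_k(t)-x_+(t)|\le2\epsilon\ \text{ on }[\alpha^+,T_k/2],\qquad |x_k(T_k-t)-x_-(t)|\le2\epsilon\ \text{ on }[\alpha^-,T_k/2].$$

By (9.1), the same bounds hold on $[0,\alpha^+]$ and $[0,\alpha^-]$, respectively, for large $k$. This contradicts the choice of $(x_k,u_k)$ and proves Theorem 3.3. □

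## 10. Proof of Theorem 3.4

*Proof of (a).* Put $z_0=\Pi p\ne0$. The polynomial $\|e^{tA_0}z_0\|^2$ has no real zeros, so it is bounded away from zero. Hence there is a unit vector $z_*$ for which $\chi(t)=\langle z_*,e^{tA_0}z_0\rangle$ is not integrable on $[0,\infty)$. Choose $\tau$ with $\rho\int_0^\tau|\chi|\,dt>2C_*$. For $T>\max\{4\tau,16nQ\}$ put

$$b(t)=\rho\operatorname{sgn}\chi(T/2-t)\ \text{ on }[T/2-\tau,T/2],\qquad b(t)=0\ \text{ elsewhere}.$$

For any trajectory $x$, the function $\Pi x$ coincides on $[0,T/2-\tau]$ and on $[T/2,T]$ with solutions $z_1$ and $z_2$ of $z'=A_0z$. By variation of constants,

$$\langle z_*,z_2(T/2)-z_1(T/2)\rangle=\rho\int_0^\tau|\chi|\,dt>2C_* .$$

If (3.1) failed, each of the $4n$ equal parts of either interval would contain a point with $|x|\le1$. Property (P) would then give $|z_1(T/2)|,|z_2(T/2)|\le C_*$, a contradiction.

*Preliminaries for (b) and (c).* By Proposition 3.1, the triplet $(f,-A,-B)$ also satisfies (B1)–(B3). When $V\ne\mathcal C$ we may therefore assume, reversing time if necessary, that $E^s\not\subset\mathcal C$.

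For $p\in E^s\setminus\mathcal C$, the pair $(e^{tA}p,0)$ has finite $J$ by (1.3). A point $p\in\mathcal C$ can be steered to $0$ in finite time by a bounded control. In both cases $\pi_+^f(p)<\infty$, and we put

$$\Lambda=2(\pi_+^f(p)+2C_0)+1 .$$

By Proposition 3.1 there is $N$ such that $|x_+(0)|\le N$ for every $0$-optimal couple. Finally, every solution of (1.1) satisfies

$$\operatorname{dist}(x(t),\mathcal C)\ge e^{-\|A\|t}\operatorname{dist}(x(0),\mathcal C)\qquad(t\ge0), \tag{10.1}$$

where $\|A\|$ is the Euclidean operator norm.

*Proof of (b).* Choose $p\in E^s$ with $\operatorname{dist}(p,\mathcal C)>2+e^{\|A\|(Q+1)}$, and let $h(z_1,z_2)=\Lambda|z_1-p|$. Every $h$-optimal couple satisfies $-2C_0+\Lambda|x_+(0)-p|\le\pi_+^f(p)$, so $|x_+(0)-p|\le1/2$.

By Theorem 3.3, for large $T$ there is a $1$-solution $(y,v)$ of $P(f,0,h,T)$ with $|y(0)-p|\le1$. There is also a $1$-solution of $P(f,0,0,T)$ starting in the ball of radius $N+1$. Comparing the two gives

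$$I^f(0,T,y,v)\le\sigma(f,0,0,T)+C,\qquad C=2+\Lambda(N+1+|p|).$$

Extend $y$ continuously to $R^1$ and define $g$ as in the statement.

Let $(x,u)$ be a $1$-solution of $P(g,0,0,T)$. Since the $f$-cost and the $g$-cost of $(y,v)$ coincide,

$$\rho\int_0^T\tilde\omega(|x(t)-y(t)|)\,dt\le C+1 .$$

But $\int_0^\infty\tilde\omega(e^{-\|A\|t})\,dt=\infty$. By (10.1) applied to $x-y$, we have $\operatorname{dist}(x(0)-y(0),\mathcal C)\le1$ once $T$ exceeds a bound independent of $(x,u)$. Then $\operatorname{dist}(x(0),\mathcal C)>e^{\|A\|(Q+1)}$, and (10.1) gives $|x|>1$ on $[0,Q+1]$.

*Proof of (c).* Choose $p$ with $|p|>N+2$, taking $p\in E^s\setminus\mathcal C$ if $V\ne\mathcal C$ and $p\in\mathcal C$ if $V=\mathcal C$. Let $h(p,0)=-\Lambda$ and $h=0$ elsewhere. This function belongs to $\mathfrak A$ for $a_1=\Lambda$. Since $\pi_+^f(p)-\Lambda<-2C_0$, every $h$-optimal couple starts at $(p,0)$.

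Suppose that the assertion of Theorem 3.3 holds for $h$. Take $\rho$ which works, with $\epsilon=1$, both for $h$ and for the zero endpoint cost.

If $V\ne\mathcal C$, let $g=f$. By (10.1), no trajectory joins $p$ to $0$.

If $V=\mathcal C$, let $g=f+\rho$ for $x\in\mathcal C$ and $g=f$ otherwise, so that $g\in\mathcal U(\rho)$. The pairs $(se^{tA}q,0)$ with $q\notin\mathcal C$ and $s\to0$ show that $\sigma(g,0,h,T)\le0$. A trajectory starting at $p$ stays in $\mathcal C$, so by (6.1) its objective value is at least $\rho T-C_0-\Lambda$.

In both cases, for large $T$, a $\rho$-solution $(x,u)$ of $P(g,0,h,T)$ has $(x(0),x(T))\ne(p,0)$. Since $h\le0$, it is also a $\rho$-solution of $P(g,0,0,T)$. By the choice of $\rho$, we have both $|x(0)-p|\le1$ and $|x(0)|\le N+1$. This contradicts $|p|>N+2$ and completes the proof of Theorem 3.4. □
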